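\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amssymb}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hspace{\stretch{1}}$\square$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{pr}{Proposition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Randomized Markovian Feedback is Nearly Optimal in the Long Run for Quantum Repeated Measurements with Finitely Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the expected average cost of a finite-dimensional quantum system under repeated measurements with feedback. Time is discrete, the sets of controls and outcomes are finite, and the cost is continuous. No irreducibility, purification or filter stability is assumed. We prove that, for every initial state and every $\eps>0$, some time-independent randomized feedback, which reads only the current conditional state, is $\eps$-optimal for all sufficiently long horizons. Without randomization, the same holds along a sequence of horizons. The feedback may depend on the initial state. The result covers all finite partially observed Markov decision processes, for which Rosenberg, Solan and Vieille obtained stationary strategies in the absence of observations. The proof rests on an arithmetic dichotomy: a trajectory driven by a stationary measurement record, and whose relative likelihood does not vanish, is either recurrent or of linearly growing height.
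\end{abstract}

\section*{Introduction}

A small quantum system which interacts with a sequence of probes, each of which is then measured, follows a random sequence of states called a \textit{``Discrete Quantum Trajectory''}. If a control $u_k$ is chosen before each interaction, the evolution is
\begin{equation}\label{traj}
\rho_{k+1}=\frac{\cL^{u_k}_i(\rho_k)}{\Tr[\cL^{u_k}_i(\rho_k)]}\quad\textrm{with probability}\quad\Tr[\cL^{u_k}_i(\rho_k)],
\end{equation}
where $i$ is the result of the measurement. Starting from the repeated interactions of \cite{AP}, Pellegrini \cite{P} derived the controlled jump and diffusive Schr\"odinger equations from this model. He worked with \textit{``Markovian Strategies''}, in which $u_k$ is a function of $k$ and $\rho_k$. Dynamic programming justifies this choice, since on a fixed finite horizon such a strategy is optimal (see also \cite{BHJ}).

The feedback given by dynamic programming depends on the time which remains. A device which cools or stabilizes a system, on the other hand, is meant to run indefinitely. The natural strategies for it are those called \textit{``Homogeneous Markovian''} in \cite{P}, which read $\rho_k$ and nothing else. The question is whether they are still sufficient.
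\smallskip

The usual approach is to find a bounded solution of the average-cost Bellman equation. Already for classical filters this requires recurrence or coupling assumptions \cite{Pl,Bo}. The known results on uniqueness of the invariant measure of an uncontrolled quantum trajectory also use structural assumptions, such as irreducibility and purification \cite{BFPP}. In general a measurement may cause an irreversible loss, and the Bellman equation may have no bounded solution (Section 4.2). No abstract argument can replace it: for general Markov decision processes, randomized stationary strategies need not be $\eps$-optimal \cite{Ross}.

The closest results without such assumptions concern finite \textit{``Partially Observed Markov Decision Processes''}, which form the commutative case of (\ref{traj}). Rosenberg, Solan and Vieille \cite{RSV} constructed strategies which are $\eps$-optimal for all long horizons. When there are no observations, their strategy is a function of the current conditional law. In general it is neither pure nor stationary. Renault \cite{Re} extended the existence of the long-run value to a large class of compact problems. Venel and Ziliotto \cite{VZ} removed the randomization, and Chatterjee, Saona and Ziliotto \cite{CSZ} showed that finite automata suffice. These strategies keep information other than the conditional law. To our knowledge, it has remained open whether the conditional law alone is enough, even in the commutative case.
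\smallskip

In this article we show that it is enough, for every model (\ref{traj}) with finitely many controls and outcomes, when the initial state is given and randomization is allowed (Theorem \ref{main}). For pure strategies we obtain the result along a sequence of horizons only.

The starting point is taken from \cite{RSV,VZ}. One brings the system close to a typical state $y$ of an optimal stationary regime, and then acts as if the state were $y$. This requires a second, fictitious trajectory to be kept in memory. If different records always led to different states, this memory would be a function of the true state. But records do merge, for instance when operators commute or when a pulse undoes an earlier one. An early record may even merge with a much later one, and the two may ask for different controls.

Such coincidences are algebraic identities between the entries of the maps $\cL^u_i$. We control them with a height function on the field generated by these entries. The main new step, Theorem \ref{dich}, is that only two behaviours occur. Either the state at time $n$ cannot be produced by any record of length much smaller than $n$, so that it serves as a rough clock. Or the trajectory is recurrent, and then it suffers no irreversible loss at all. In each case the memory can be removed.\\

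The plan is the following. Section 1 presents the model, states the main theorem and introduces the stationary regime. Section 2 proves the dichotomy between escape and recurrence. Section 3 constructs the Markovian strategy. Section 4 treats the models of \cite{P} and the commutative case, and gives a three-level example in which continuous feedback is useless and $\eps=0$ is impossible.

\section{Discrete Controlled Quantum Trajectories in the Long Run}

\subsection{Repeated Quantum Measurements with Control}

The small system is $\mathcal{H}_0=\mathbb{C}^d$. We denote by $\cS$ its set of states and by $\Vert\cdot\Vert$ the trace norm. The set $\cU$ of controls and the set $\Sigma$ of outcomes are finite. For each $u\in\cU$ we are given completely positive maps $(\cL^u_i)_{i\in\Sigma}$ whose sum preserves the trace. We write
$$P_uF(\rho)=\sum_{i\in\Sigma}\Tr[\cL^u_i\rho]\,F\left(\frac{\cL^u_i\rho}{\Tr[\cL^u_i\rho]}\right),$$
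where the terms of probability zero are omitted. If $F$ is continuous, so is $P_uF$.

A \textit{record} of length $n$ is a word $w=(u_0,i_1,\ldots,u_{n-1},i_n)$, and we put $\cL_w=\cL^{u_{n-1}}_{i_n}\cdots\cL^{u_0}_{i_1}$.

\begin{df}
A strategy $\pi$ assigns to every record $w$ a probability $\pi(\cdot|w)$ on $\cU$, with which the next control is drawn.

A homogeneous Markovian strategy is given by a Borel map $f$ from $\cS$ to the probabilities on $\cU$. The control $u_k$ is then drawn with the law $f(\cdot|\rho_k)$. It is called pure if all these laws are Dirac masses.
\end{df}

From the initial state $\rho$, a record $w$ has probability $\pi[w]\Tr[\cL_w\rho]$, where $\pi[w]$ is the product of the probabilities of its controls. The corresponding expectation is $\E^\pi_\rho$. The set of strategies is compact and metrizable for the product topology.

Let $c:\cS\times\cU\to[0,1]$ be a continuous cost function. We put
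$$J_n(\rho,\pi)=\frac1n\,\E^\pi_\rho\left[\sum_{k=0}^{n-1}c(\rho_k,u_k)\right],\qquad V_n(\rho)=\min_\pi J_n(\rho,\pi).$$

\begin{thm}\label{main}
Let $\cU$ and $\Sigma$ be finite and let $c$ be continuous. The functions $V_n$ converge uniformly to a function $V$. For every initial state $\rho_0$ and every $\eps>0$, the following hold.
\begin{enumerate}
\item There is a randomized homogeneous Markovian strategy $f$ such that
$$\limsup_{n\to\infty}J_n(\rho_0,f)\leq V(\rho_0)+\eps.$$
\item The same bound is achieved by drawing a pure homogeneous Markovian strategy at random once, at time $0$. In particular, some pure homogeneous Markovian strategy $f$ satisfies $\liminf_nJ_n(\rho_0,f)\leq V(\rho_0)+\eps$.
\end{enumerate}
\end{thm}

\textbf{Remark}: The normalized cost with discount rate $\lambda$ is $\sum_n\lambda^2n(1-\lambda)^{n-1}J_n$. Hence the strategy of part 1 is also $2\eps$-optimal for all small enough discount rates.\\

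Changing $c$ by at most $\eps$ changes every $J_n$ by at most $\eps$. It is therefore enough to prove the theorem when $c$ is Lipschitz, which we assume from now on.

\subsection{The Long-Run Optimal Cost}

The arguments of this subsection adapt those of \cite{Re,RV,VZ}. We use two elementary inequalities. For $X$ self-adjoint, splitting $X$ into its positive and negative parts gives
\begin{equation}\label{contr}
\sum_i\Vert\cL^u_iX\Vert\leq\Vert X\Vert.
\end{equation}
For $X,Y$ positive and nonzero, the triangle inequality gives
\begin{equation}\label{norm}
\Tr[X]\,\left\Vert\frac{X}{\Tr[X]}-\frac{Y}{\Tr[Y]}\right\Vert\leq2\Vert X-Y\Vert.
\end{equation}

\begin{pr}\label{lip}
If $F$ is Lipschitz on $\cS\times\cU$, there is a constant $C_F$ such that, for all $\pi$, $n$, $\rho$ and $\rho'$,
$$\big|\E^\pi_\rho F(\rho_n,u_n)-\E^\pi_{\rho'}F(\rho_n,u_n)\big|\leq C_F\Vert\rho-\rho'\Vert.$$
\end{pr}

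\begin{pf}
By (\ref{norm}), the function $X\mapsto\Tr[X]F(X/\Tr[X],u)$ is Lipschitz on the positive cone. By (\ref{contr}), the sum of $\pi[w]\Vert\cL_w(\rho-\rho')\Vert$ over the records of length $n$ is at most $\Vert\rho-\rho'\Vert$.
\end{pf}

A finite measure $\mu$ on $\cS\times\cU$ is called \textit{invariant} if $\int P_uF(\rho)\,d\mu(\rho,u)=\int F(\rho)\,d\mu(\rho,u)$ for all continuous $F$.

\begin{pr}\label{value}
The functions $V_n$ converge uniformly to a Lipschitz function $V$, and
$$\ell(\rho,u):=P_uV(\rho)-V(\rho)\geq0.$$
Let $\mu^{(n)}$ be the average over $k<n$ of the laws of $(\rho_k,u_k)$, under an optimal strategy for the horizon $n$ and the initial state $\rho_0$. Every limit point $\mu$ of $(\mu^{(n)})$ is invariant and satisfies
\begin{equation}\label{opt}
\int V\,d\mu=V(\rho_0),\qquad\int(c-V)\,d\mu'=0\ \textrm{ for every invariant }\mu'\leq\mu.
\end{equation}
\end{pr}

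\begin{pf}
The $V_n$ are uniformly Lipschitz by Proposition \ref{lip}. Let $V'$ be any limit point. The Bellman equation
\begin{equation}\label{bell}
(n+1)V_{n+1}=\min_u\big\{c(\cdot,u)+P_u(nV_n)\big\}
\end{equation}
and the bound $|V_{n+1}-V_n|\leq1/n$ give $V'\leq P_uV'$ for all $u$. If $\mu'$ is invariant, its disintegration over $\cS$ is a Markovian strategy which preserves the first marginal of $\mu'$. Hence $\int V_n\,d\mu'\leq\int c\,d\mu'$ for all $n$, and
\begin{equation}\label{low}
\int V'\,d\mu'\leq\int c\,d\mu'.
\end{equation}

Now take a subsequence along which $\mu^{(n)}\to\mu$ and $V_n\to V$. The measure $\mu$ is invariant, by a telescoping sum, and $\int c\,d\mu=V(\rho_0)$. Since $V'(\rho_k)$ is a submartingale,
$$V'(\rho_0)\leq\int V'\,d\mu\leq\int c\,d\mu=V(\rho_0).$$
This holds for every $\rho_0$ and every pair of limit points. So there is only one limit point, and the two inequalities are equalities. Applying (\ref{low}) to $\mu'$ and to $\mu-\mu'$ gives (\ref{opt}).
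\end{pf}

The function $\ell$ measures the \textit{irreversible loss} caused by one step. A good strategy must keep its sum over all times small.

\subsection{Stationary Quantum Trajectories}

Fix $\rho_0$ and a measure $\mu$ as in Proposition \ref{value}, and write $\mu=\mu_0(dy)\,q(u|y)$. For $y\in\cS$, let $\pi^y$ be the strategy which computes the trajectory as if the initial state were $y$, and applies $q$ to it. After a record with $\cL_wy=0$, it uses a fixed control.

Let $\Q$ be the law of the stationary chain $\omega=(y_n,u_n,i_{n+1})_{n\in\mathbb{Z}}$ defined by $\mu$, and let $\theta$ be the shift. We put
$$g_n=\cL^{u_{n-1}}_{i_n},\qquad G_n=g_n\cdots g_1,\qquad\hat G_n=G_n/\Tr[G_ny_0],$$
so that $\hat G_ny_0=y_n$. By (\ref{contr}), $\Vert\hat G_nX\Vert$ is a supermartingale for every self-adjoint $X$. Hence, almost surely, the sequence $(\hat G_n)$ is bounded and
$$|X|_\omega=\lim_n\Vert\hat G_nX\Vert$$
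exists for all $X$. This is a seminorm, and $|\hat G_1X|_{\theta\omega}=|X|_\omega$. Summing over the records gives $\Q\big[\Tr[G_ny_0]\leq(2|\Sigma|)^{-n}\big]\leq2^{-n}$. So, almost surely,
\begin{equation}\label{lik}
\Tr[G_ny_0]\geq(2|\Sigma|)^{-n}\quad\textrm{for large }n.
\end{equation}

Let $\cR$ be the countable set of states which can be reached from $\rho_0$. For $x\in\cR$, let $N(x)$ be the length of the shortest record which leads from $\rho_0$ to $x$.

\begin{thm}\label{dich}
For $\Q$-almost every $\omega$, there is $\kappa(\omega)>0$ such that every $x\in\cR$ with $|x|_\omega>0$ satisfies at least one of the following.
\begin{enumerate}
\item[(E)] Escape: the states $x_n=G_nx/\Tr[G_nx]$ satisfy $\liminf_nN(x_n)/n\geq\kappa(\omega)$.
\item[(R)] Recurrence: for all large $m$, the triple $(\hat G_mx,y_m,\pi^{y_m})$ is a cluster point of the sequence $(\hat G_nx,y_n,\pi^{y_n})_{n\geq0}$.
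\end{enumerate}
\end{thm}

It will be essential that $\kappa(\omega)$ does not depend on $x$. We take for $\kappa(\omega)$ the largest admissible value in $(0,1]$. It is a measurable function of $y_0$ and of the record after time $0$.

\section{Escape and Recurrence}

This section contains the proof of Theorem \ref{dich}. It uses only the stationarity of $\Q$ and the almost sure properties of Section 1.3. By ergodic decomposition, we may therefore assume here that $\Q$ is ergodic.

\subsection{Heights}

Fix a basis of the real space of self-adjoint operators, and put $D=d^2$. Let $\K\subset\mathbb{R}$ be the field generated by the coordinates of $\rho_0$ and the entries of the matrices $\cL^u_i$. Every $x\in\cR$ is proportional to a vector of $\K^D$.

Since $\cU$ and $\Sigma$ are finite, $\K$ is finitely generated. So $\K=\mathbb{Q}(t)(\alpha)$, where $t=(t_1,\ldots,t_\nu)$ is algebraically independent and $\alpha$ has finite degree $e$ over $\mathbb{Q}(t)$. After adding rational numbers, we may assume $1<t_j<2$. We equip
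$$\mathbb{A}=\{\tau\in\mathbb{C}^\nu:\ 1<|\tau_j|<2\textrm{ for all }j\}$$
with the normalized Lebesgue measure. If $\nu=0$, this set is a point.

We define a $\sigma$-finite measure $dv$ on a family of absolute values $|\cdot|_v$ of $\K$. The construction is a version of the one of Moriwaki \cite{Mo}.
\begin{enumerate}
\item Almost every $\tau\in\mathbb{A}$ is algebraically independent. There are then $e$ embeddings $\iota:\K\to\mathbb{C}$ with $\iota(t)=\tau$. Each gives an absolute value $|\iota(\cdot)|$, with weight $d\tau/e$.
\item For a nonzero $P\in\mathbb{Z}[t]$, put $a(P)=\int_{\mathbb{A}}\log|P|\,d\tau$. By subharmonicity, $a(P)$ is at least the logarithmic Mahler measure of $P$, so $a(P)\geq0$. Each irreducible element $P$ of $\mathbb{Z}[t]$ with $a(P)>0$, taken up to sign and including the prime numbers, defines the ultrametric absolute value $\exp(-a(P)\operatorname{ord}_P)$ on $\mathbb{Q}(t)$. Each of its extensions to $\K$ receives a mass equal to its local degree divided by $e$.
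\end{enumerate}
For $\xi\in\K\setminus\{0\}$, the function $\log|\xi|_v$ is integrable, because $\xi$ and $1/\xi$ are roots of polynomials over $\mathbb{Q}(t)$. Unique factorization, applied to the norm of $\xi$ in $\mathbb{Q}(t)$, gives the product formula
\begin{equation}\label{prod}
\int\log|\xi|_v\,dv=0.
\end{equation}

Let $\Vert\cdot\Vert_v$ be the Euclidean norm in case 1 and the maximum norm in case 2. We use the same notation for operator norms. The \textit{height} of a nonzero vector with coordinates in $\K$ is
$$H(z)=\int\log\Vert z\Vert_v\,dv.$$
By (\ref{prod}), it depends only on the line spanned by $z$. For every matrix $g$ over $\K$, the function $\log^+\Vert g\Vert_v$ is integrable. Hence there is a constant $C_0>0$ such that, whenever $\cL_i^uz\neq0$ and $x\in\cR$,
\begin{equation}\label{height}
H(\cL^u_iz)\leq H(z)+C_0,\qquad H(x)\leq H(\rho_0)+C_0N(x).
\end{equation}

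We need a part of the Oseledets theorem for each $v$. As our absolute values do not all come from local fields, we recall the argument of Raghunathan \cite{Ra}.

\begin{pr}\label{osel}
Let $(m_j)$ be a stationary ergodic sequence in $GL_r(\K)$ with $\E\log^+\Vert m_1^{\pm1}\Vert_v<\infty$. Put $M_j=m_j\cdots m_1$ and $\lambda=\lim\frac1j\log\Vert M_j\Vert_v$. Almost surely, for every $z\neq0$, the sequence $\frac1j\log\Vert M_jz\Vert_v$ either converges to $\lambda$ or has an upper limit smaller than $\lambda$.
\end{pr}

\begin{pf}
Each $M_j$ is the product of an isometry, a diagonal matrix and an isometry. In the ultrametric case, this follows from Gaussian elimination with maximal pivots. Let $\sigma_1\geq\cdots\geq\sigma_r$ be the absolute values of the diagonal entries. By Kingman's theorem for the exterior powers, each $\frac1j\log\sigma_k(M_j)$ converges. Let $p$ be the number of limits equal to $\lambda$. If $p=r$, the claim is clear.

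Otherwise let $F_j$ be the subspace corresponding to the last $r-p$ entries. Then
$$\sigma_p(M_j)\dist(z,F_j)\leq\Vert M_jz\Vert_v\leq\sigma_1(M_j)\dist(z,F_j)+\sigma_{p+1}(M_j)\Vert z\Vert_v.$$
We have $\Vert m_j^{\pm1}\Vert_v\leq e^{o(j)}$. So, for some $\gamma>0$ and all large $j$, every $z\in F_j$ is within $e^{-\gamma j}\Vert z\Vert_v$ of $F_{j+1}$, and conversely. It follows that $\dist(z,F_j)$ converges at the rate $e^{-\gamma j}$ for every $z$. A positive limit gives the first alternative, and a zero limit gives the second.
\end{pf}

\subsection{Stationary Subspaces}

The following notion plays the role which invariant subspaces have for independent matrices in \cite{FK}.

\begin{df}
A stationary subspace is a measurable map $\omega\mapsto W(\omega)$ to the subspaces of $\K^D$ such that, almost surely, $g_1$ maps $W(\omega)$ bijectively onto $W(\theta\omega)$. Maps which agree almost surely are identified.
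\end{df}

By ergodicity, two distinct stationary subspaces differ almost surely. Hence only countably many of them can take a given value with positive probability. As $\K^D$ has countably many subspaces, \textit{there are countably many stationary subspaces}.

Put $\overline W(\omega)=\bigcap_ng_0g_{-1}\cdots g_{-n}(\K^D)$. This intersection stabilizes, so $g_1\overline W(\omega)=\overline W(\theta\omega)$. The dimension cannot increase along the shift, so it is constant and $\overline W$ is stationary. It contains every stationary subspace. As $g_1$ is injective on it, sums and intersections of stationary subspaces are stationary.

By stationarity, the rank of $G_n$ decreases to $\dim\overline W$. Thus $G_n(\K^D)=\overline W(\theta^n\omega)$ for large $n$. It follows that, for almost every $\omega$ and every $z\in\K^D$, there is a smallest stationary subspace $W$ such that $G_nz\in W(\theta^n\omega)$ for large $n$. We call it the \textit{type} of $z$.
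\smallskip

Let $W$ be stationary of dimension $r\geq1$. Choose an event $A$ of positive probability on which $W$ has a constant value $R$, and fix a basis of $R$. Under $\Q[\,\cdot\,|A]$, let $0=T_0<T_1<\cdots$ be the return times to $A$. Let $m_j\in GL_r(\K)$ be the matrix of $g_{T_j}\cdots g_{T_{j-1}+1}$ on $R$, and put $M_j=m_j\cdots m_1$. The sequence $(m_j)$ is stationary and ergodic, and $\E T_1=1/\Q[A]$. We have $\int\log^+\Vert m_1\Vert_v\,dv\leq CT_1$ for a constant $C$. Moreover $\Vert m_1^{-1}\Vert_v\leq\Vert m_1\Vert_v^{r-1}/|\det m_1|_v$, and by (\ref{prod}) the positive and negative parts of $\log|\det m_1|_v$ have the same integral. Therefore
\begin{equation}\label{integ}
\E\int\log^+\Vert m_1^{\pm1}\Vert_v\,dv<\infty.
\end{equation}
We define
$$\lambda_v(W)=\lim_j\frac{\log\Vert M_j\Vert_v}{T_j},\qquad\delta_v(W)=\lim_j\frac{\log|\det M_j|_v}{r\,T_j},\qquad\chi(W)=\int\lambda_v(W)\,dv.$$
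The first two numbers are the growth rates, along the visits to $A$, of $G_n$ on $W(\omega)$ and of its $r$-th exterior power, the latter divided by $r$. They do not depend on $A$. Indeed, after time $n$ any other event of positive probability is visited within $o(n)$ steps, and each step has bounded norm.

We have $\lambda_v\geq\delta_v$, and $\int\delta_v\,dv=0$ by (\ref{prod}). Hence
\begin{equation}\label{chi}
\chi(W)=\int\big(\lambda_v(W)-\delta_v(W)\big)\,dv\geq0.
\end{equation}

\subsection{The Escaping Case}

\begin{pr}\label{escape}
Almost surely, every $z\in\K^D$ of type $W\neq0$ satisfies
$$\liminf_nH(G_nz)/n\geq\chi(W).$$
Furthermore, there is $\chi_0>0$ such that every nonzero stationary subspace has $\chi(W)=0$ or $\chi(W)\geq\chi_0$.
\end{pr}

\begin{pf}
Fix $W$ and $v$. Consider the vectors of $W(\omega)$ whose upper growth rate for $\Vert\cdot\Vert_v$, along the visits to $A$, is smaller than $\lambda_v(W)$. They form a stationary subspace. It is strictly smaller than $W$, since it cannot contain a basis of $W(\omega)$. A vector of type $W$ never enters it, so by Proposition \ref{osel} its growth rate exists and equals $\lambda_v(W)$. By Fubini's theorem, almost surely this holds for almost every $v$ and all $z$ of type $W$.

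After a shift, we may assume that $\omega\in A$ and $z\in R$. We apply Fatou's lemma in $v$ to the nonnegative functions
$$\frac1{T_j}\Big(\log\Vert M_jz\Vert_v-\log\Vert z\Vert_v+\sum_{k\leq j}\log^+\Vert m_k^{-1}\Vert_v\Big).$$
By (\ref{integ}) and Birkhoff's theorem, the contribution of the sum converges for almost every $v$, and its integral converges to the integral of its limit. Changing from the basis of $R$ to the coordinates of $\K^D$ alters heights by a bounded amount. We obtain $\liminf_jH(G_{T_j}z)/T_j\geq\chi(W)$. The other times are covered by (\ref{height}), because the next visit to $A$ comes within $o(n)$ steps.
\smallskip

For the second assertion, put $\Delta_v(W)=\delta_v(W)\dim W$ and $\Delta_v(0)=0$. Using an event on which both $W$ and $W'$ are constant, we get
\begin{eqnarray*}
\lambda_v(W+W')&=&\max\{\lambda_v(W),\lambda_v(W')\},\\
\Delta_v(W+W')+\Delta_v(W\cap W')&=&\Delta_v(W)+\Delta_v(W').
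\end{eqnarray*}
Fix a maximal chain $0=W_0\subset\cdots\subset W_p=\overline W$ of stationary subspaces. For any $W$, the subspace $(W\cap W_k)+W_{k-1}$ is $W_{k-1}$ or $W_k$. Accordingly, $\Delta_v(W\cap W_k)-\Delta_v(W\cap W_{k-1})$ is $0$ for all $v$, or $\Delta_v(W_k)-\Delta_v(W_{k-1})$ for all $v$. So there are only finitely many functions $v\mapsto\delta_v(W)$.

Suppose that $0<\chi(W^{(n)})\to0$. We may assume that $\delta_v(W^{(n)})=\delta_v$ does not depend on $n$. For large $k$, the sum of the $W^{(n)}$ with $n\geq k$ is a fixed stationary subspace $Z$. It is already the sum of at most $D$ of these terms. Hence
$$0\leq\int\big(\lambda_v(Z)-\delta_v\big)\,dv\leq D\sup_{n\geq k}\chi(W^{(n)})\longrightarrow0.$$
For large $n$ we have $W^{(n)}\subset Z$, so $\delta_v\leq\lambda_v(W^{(n)})\leq\lambda_v(Z)$ and $\chi(W^{(n)})=0$. This is a contradiction.
\end{pf}

\subsection{The Recurrent Case}

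Let $W_{\mathbb{R}}(\omega)\subset\mathbb{R}^D$ be the real span of $W(\omega)$. By ergodicity, the kernel of $|\cdot|_\omega$ in $W_{\mathbb{R}}(\omega)$ has a constant dimension.

\begin{pr}\label{rec}
Suppose that $\chi(W)=0$ and that $|\cdot|_\omega$ does not vanish identically on $W_{\mathbb{R}}(\omega)$. Then, almost surely, there are times $n_k\to\infty$ such that $y_{n_k}\to y_0$, $\pi^{y_{n_k}}\to\pi^{y_0}$, and $\hat G_{n_k}z\to z$ for all $z\in W_{\mathbb{R}}(\omega)$.
\end{pr}

\begin{pf}
By (\ref{chi}), $\lambda_v(W)=\delta_v(W)$ for almost every $v$. We first extend this equality to the physical embedding $\K\subset\mathbb{R}$, which has measure zero when $\nu\geq1$.

On a small ball around $t$ in $\mathbb{A}$, the simple root $\alpha$ extends to a holomorphic function $\alpha(\tau)$. Shrink the ball so that the entries of the $\cL^u_i$, of the basis matrix of $R$ and of a left inverse of it extend to bounded holomorphic functions. Then $M_j(\tau)$ is holomorphic and $\log\Vert M_j(\tau)\Vert\leq CT_j$. Consider
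$$\Lambda(\tau)=\lim_k2^{-k}\,\E\log\Vert M_{2^k}(\tau)\Vert,\qquad\Lambda'(\tau)=\frac1r\,\E\log|\det m_1(\tau)|,$$
with the Euclidean operator norm. The limit is decreasing, so each of these functions is plurisubharmonic or identically $-\infty$. They agree almost everywhere. Such a function is everywhere the limit of its averages over small balls, so $\Lambda(t)=\Lambda'(t)$. For the real matrices, this says that
\begin{equation}\label{conf}
\lim_j\frac1j\log\Vert M_j\Vert=\lim_j\frac1{rj}\log|\det M_j|.
\end{equation}

Next we show that $|\cdot|_\omega$ is a norm on $W_{\mathbb{R}}(\omega)$. Put $\hat M_j=M_j/\Tr[G_{T_j}y_0]$. The norms $\Vert\hat M_j\Vert$ are bounded, and by assumption they are bounded away from zero. By (\ref{lik}), the limit in (\ref{conf}) is therefore finite, and $\frac1j\log|\det\hat M_j|\to0$. If the seminorm had a kernel in $W_{\mathbb{R}}(\omega)$, we would have $\det\hat M_j\to0$. But the $\log|\det\hat M_j|$ are the partial sums of a stationary sequence. By a theorem of Kesten \cite{Ke}, such sums $S_j$ satisfy $\limsup S_j/j<0$ almost surely on the event $S_j\to-\infty$. So there is no kernel.

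Thus $\hat G_1$ is an isometry from $(W_{\mathbb{R}}(\omega),|\cdot|_\omega)$ onto $(W_{\mathbb{R}}(\theta\omega),|\cdot|_{\theta\omega})$. Given $\omega$, draw $z_1,\ldots,z_r$ independently and uniformly in the unit ball. The resulting probability is preserved by
$$(\omega,z_1,\ldots,z_r)\longmapsto(\theta\omega,\hat G_1z_1,\ldots,\hat G_1z_r).$$
We apply Poincar\'e's recurrence theorem to the random variable $(y_0,\pi^{y_0},z_1,\ldots,z_r)$, which takes values in a separable metric space. As the $z_k$ almost surely form a basis, the proposition follows.
\end{pf}

\noindent\textbf{Proof of Theorem \ref{dich}:} Let $x\in\cR$ with $|x|_\omega>0$, and let $W$ be its type, which is not zero. If $\chi(W)>0$, Proposition \ref{escape} and (\ref{height}) give (E) with the constant $\chi_0/C_0$. If $\chi(W)=0$, Proposition \ref{rec} applied at $\theta^m\omega$, for every large $m$, gives (R). Only countably many null sets are involved.\hspace{\stretch{1}}$\square$

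\section{Construction of the Markovian Strategy}

We now prove Theorem \ref{main}. The law $\Q$ is no longer assumed ergodic. Fix $\eps>0$, choose $\kappa\in(0,1)$ such that $\Q[\kappa(\omega)\leq\kappa]\leq\eps$, and put $\eta=\eps\kappa$.

Choose $K$ such that $|V_K-V|\leq\eta$, and put $b=\frac1K\sum_{n<K}nV_n$. Averaging (\ref{bell}) over $n<K$ shows that
\begin{equation}\label{slack}
s(\rho,u):=c(\rho,u)+P_ub(\rho)-b(\rho)-V(\rho)+\eta\ \geq\ 0.
\end{equation}
The function $s$ is Lipschitz. By (\ref{opt}), its mean is $\eta$ for every nonzero invariant measure $\mu'\leq\mu$. We look for a strategy which keeps the sum of $\ell$ and the time average of $s$ small.

\subsection{A Reference Experiment with Memory}

Choose $\delta\in(0,1/5]$ such that $|s(\rho,u)-s(\rho',u)|\leq\eta$ whenever $\Vert\rho-\rho'\Vert\leq2\delta$. Then choose $\delta'>0$ with
$$\delta'\leq\eps\delta,\qquad C_V\delta'\leq\eps,\qquad C_s\delta'\leq\eta.$$
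Take $n$ such that $\mu^{(n)}$ is close to $\mu$. Follow the corresponding optimal strategy up to an independent time $T$, uniform on $\{0,\ldots,n-1\}$, and put $x=\rho_T$. Given $x$, we can draw a state $y$ whose law is $\mu_0$ and such that $\E\Vert x-y\Vert\leq\delta'$. From time $T$ on, use the strategy $\pi^y$. Let $\PP$ and $\E$ refer to this experiment.

By Proposition \ref{lip} and the invariance of $\mu$, for all $k$ we have
$$\E V(\rho_{T+k})\leq V(\rho_0)+\eps,\qquad\E s(\rho_{T+k},u_{T+k})\leq2\eta.$$
Therefore
\begin{equation}\label{ref}
\E\sum_{k\geq0}\ell(\rho_k,u_k)\leq\eps,\qquad\E\sum_{k<n}s(\rho_k,u_k)\leq2\eta n+O(1)\quad(n\to\infty).
\end{equation}

Let $w$ be the record between the times $T$ and $T+k$, and put
$$d_k=\Vert\cL_w(x-y)\Vert/\Tr[\cL_wx].$$
By (\ref{contr}), this is a supermartingale. So the event $\mathcal{E}=\{\sup_kd_k\leq\delta\}$ has probability at least $1-\eps$. If $d_k\leq\delta$, then $\Tr[\cL_wy]/\Tr[\cL_wx]$ lies in $[1-\delta,1+\delta]$. Hence, on $\mathcal{E}$, the law of $y$ and of the record after $T$ is at most twice their law under $\Q$. On $\mathcal{E}$ we may thus use the notation and the almost sure results of Section 1.3, with $y_0=y$. There we have $|x|_\omega\geq1/(1+\delta)$, so Theorem \ref{dich} applies to $x$.

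\subsection{Feedback on the Recurrent Part}

A strategy is \textit{lossless from $\rho$} if, starting from $\rho$, almost surely $\ell(\rho_k,u_k)=0$ for all $k$. Define
$$B(\rho)=\inf_{\pi\textrm{ lossless from }\rho}\ \ \sup_\tau\ \E^\pi_\rho\sum_{k<\tau}\big(s(\rho_k,u_k)-6\eta\big)\ \in[0,\infty],$$
where $\tau\geq0$ runs over the bounded stopping times of the record. Put $\cR_0=\{\rho\in\cR:B(\rho)<\infty\}$.

\begin{pr}\label{f0}
There is a pure homogeneous Markovian strategy $f_0$ on $\cR_0$ which never leaves $\cR_0$ and satisfies $\limsup_nJ_n(\rho,f_0)\leq V(\rho)+5\eta$ for all $\rho\in\cR_0$.
\end{pr}

\begin{pf}
Let $\rho\in\cR_0$. Conditioning on the first step, and keeping only the times $\tau\geq1$, gives
$$B(\rho)\geq\min_{u:\ \ell(\rho,u)=0}\big\{s(\rho,u)-6\eta+P_uB(\rho)\big\}.$$
Let $f_0(\rho)$ be a minimizer. Under $f_0$ the trajectory stays in $\cR_0$, the process $V(\rho_k)$ is a martingale, and the expected sum of $s$ over $n$ steps is at most $6\eta n+B(\rho)$. Summing (\ref{slack}) gives the claim.
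\end{pf}

\begin{pr}\label{lock}
Almost surely on $\mathcal{E}$, if (R) holds, then the reference experiment enters $\cR_0$.
\end{pr}

\begin{pf}
\textit{Step 1: a bound for the stationary trajectory.} We follow the proof of Hopf's maximal lemma. Let $\Pi$ be the transition operator of $(y_n)$, and put $\varphi(y)=\sum_uq(u|y)s(y,u)-2\eta$. Define $B^*_0=0$ and $B^*_n=(\varphi+\Pi B^*_{n-1})^+$. These functions increase to a limit $B^*=(\varphi+\Pi B^*)^+$. By induction, for every $y$ and every bounded stopping time $\tau$,
\begin{equation}\label{hopf}
\E^{\pi^y}_y\sum_{k<\tau}\big(s(\rho_k,u_k)-2\eta\big)\leq B^*(y).
\end{equation}
The set $\{B^*<\infty\}$ is absorbing. Since $\mu_0$ is invariant, its complement $I$ is also absorbing up to a null set. So the restriction of $\mu$ to $I\times\cU$ is invariant, and
$$0\leq\int_I(B^*_n-B^*_{n-1})\,d\mu_0=-\eta\,\mu_0(I)+\int_I(\varphi+\Pi B^*_{n-1})^-\,d\mu_0.$$
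The last integrand is at most $2\eta$, and at each point of $I$ it vanishes for large $n$. Thus $\mu_0(I)=0$. Almost surely on $\mathcal{E}$, we then have $B^*(y_m)<\infty$ for all $m$.
\smallskip

\textit{Step 2: recurrence excludes every future loss.} Suppose that $\mathcal{E}$ and (R) hold, and take $m$ large. We claim that every finite continuation which has positive conditional probability at time $T+m$ ends with $\ell=0$ and $d\leq\delta$.

Suppose that a record $w$, followed by a control $u$, contradicts this. Its conditional probability, and the value of $\ell+(d-\delta)^+$ at its end, are functions of the triple $(\hat G_mx,y_m,\pi^{y_m})$. They are continuous and positive at this triple. By (R), there is a rational $p>0$ such that, at infinitely many times, the same continuation has conditional probability at least $p$ and ends with $\ell+(d-\delta)^+\geq p$. There are countably many choices of $(w,u,p)$. So, by the conditional Borel--Cantelli lemma, outside a null set we have $\ell+(d-\delta)^+\geq p$ infinitely often. This is impossible, because $d\leq\delta$ on $\mathcal{E}$ and the sum of $\ell$ is finite by (\ref{ref}).
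\smallskip

\textit{Step 3: comparison.} Put $x'=\rho_{T+m}$ and $y'=y_m$. By Step 2, the strategy $\pi^{y'}$ is lossless from $x'$. Consider a record of positive probability from $x'$ under this strategy. Its probabilities from $x'$ and from $y'$ differ by a factor of at most $(1+\delta)/(1-\delta)\leq3/2$. By (\ref{norm}), the two final states are within $2\delta$ of each other.

Let $\tau$ be a bounded stopping time. We may assume that it stops on the records which have probability zero from $x'$. With all expectations taken under $\pi^{y'}$, the inequalities $s\geq0$ and (\ref{hopf}) give
\begin{eqnarray*}
\E_{x'}\sum_{k<\tau}s(\rho_k,u_k)&\leq&\frac32\,\E_{y'}\sum_{k<\tau}s(\rho_k,u_k)+\eta\,\E_{x'}\tau\\
&\leq&\frac32B^*(y')+3\eta\,\E_{y'}\tau+\eta\,\E_{x'}\tau\ \leq\ \frac32B^*(y')+6\eta\,\E_{x'}\tau.
\end{eqnarray*}
Hence $B(x')<\infty$.
\end{pf}

\subsection{Feedback on the Escaping Part}

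By Theorem \ref{dich} and Proposition \ref{lock}, with probability at least $1-3\eps$ the reference experiment enters $\cR_0$ or satisfies $\liminf_kN(\rho_k)/k>\kappa$. Put
$$\zeta=\inf\{k:\ \rho_k\in\cR_0\ \textrm{ or }\ N(\rho_k)<\kappa k-n_0\}.$$
We choose $n_0$ so large that
\begin{equation}\label{fail}
\PP[\zeta<\infty,\ \rho_\zeta\notin\cR_0]\leq4\eps.
\end{equation}

We remove the memory by the classical method of occupation measures (see \cite{FS}). Introduce a symbol $\dagger$ for stopping. For $\rho\in\cR$ and $u\in\cU$, put
$$\Gamma(\rho,u)=\E\sum_{k<\zeta}\mathbf{1}_{\{\rho_k=\rho,\ u_k=u\}},\qquad\Gamma(\rho,\dagger)=\PP[\zeta<\infty,\ \rho_\zeta=\rho].$$
Let $\Gamma(\rho)$ be the sum of these numbers over $\cU\cup\{\dagger\}$. Before $\zeta$, a state $\rho$ can only be visited at times $k\leq(N(\rho)+n_0)/\kappa$. So $\Gamma$ is finite, and (\ref{ref}) and (\ref{fail}) give
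\begin{equation}\label{flow}
\sum_{\rho,u}\Gamma\,\ell\leq\eps,\qquad\sum_{N(\rho)<n}\sum_u\Gamma\,s\leq2\eps n+O(1),\qquad\sum_{\rho\notin\cR_0}\Gamma(\rho,\dagger)\leq4\eps.
\end{equation}
The middle estimate is the place where the linear rate of escape is used.

\begin{pr}\label{dom}
Consider an experiment started from $\rho_0$, with a stopping time $\zeta'$, whose occupation measure satisfies $\Gamma'\leq\Gamma$. Suppose that it follows $f_0$ after $\zeta'$ whenever $\rho_{\zeta'}\in\cR_0$. Then its expected average costs satisfy $\limsup_nJ_n\leq V(\rho_0)+12\eps$.
\end{pr}

\begin{pf}
Let $\E'$ refer to this experiment. For $k<n$ we always have $N(\rho_k)<n$. Summing (\ref{slack}) up to the time $n\wedge\zeta'$ and using (\ref{flow}), we get
$$\E'\sum_{k<n\wedge\zeta'}c(\rho_k,u_k)\leq\sum_{k<n}\E'\big[V(\rho_k)\mathbf{1}_{k<\zeta'}\big]+2\eps n+O(1).$$
For the times after $\zeta'$, we use Proposition \ref{f0} if $\rho_{\zeta'}\in\cR_0$, and the bound $c\leq1$ otherwise. By Fatou's lemma for bounded variables, these times contribute at most
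$$\E'\big[V(\rho_{\zeta'})\mathbf{1}_{\zeta'<\infty}\big]+5\eta+4\eps$$
to the upper limit. The terms in $V$ add up to $\lim_k\E'V(\rho_{k\wedge\zeta'})$, which is $V(\rho_0)+\sum\Gamma'\ell\leq V(\rho_0)+\eps$. Since $\eta\leq\eps$, the result follows.
\end{pf}

\noindent\textbf{Proof of Theorem \ref{main}:} Consider the rule $\tilde f$ which, at the state $\rho$, draws $a\in\cU\cup\{\dagger\}$ with probability $\Gamma(\rho,a)/\Gamma(\rho)$. It draws $\dagger$ if $\Gamma(\rho)=0$. Let $\zeta'$ be the first time at which $\dagger$ is drawn. The measure $\Gamma$ satisfies the balance equation
$$\Gamma(\rho')=\mathbf{1}_{\rho'=\rho_0}+\sum_{\rho}\sum_{u\in\cU}\Gamma(\rho)\,\tilde f(u|\rho)\,P_u\mathbf{1}_{\{\rho'\}}(\rho).$$
The expected numbers of visits under $\tilde f$ are obtained by iterating this equation from zero. Hence $\Gamma'\leq\Gamma$.

Define $f=f_0$ on $\cR_0$, where $\tilde f$ always stops. At the other states, let $f(\cdot|\rho)$ be $\tilde f(\cdot|\rho)$ conditioned on $\cU$, or a fixed control when this is not defined. The map $f$ is constant outside a countable set, so it is Borel. The trajectory of $\tilde f$ is the trajectory of $f$, stopped by auxiliary coins. Proposition \ref{dom} proves part 1, with $12\eps$ in place of $\eps$.
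\smallskip

For part 2, we split $\tilde f$ one state at a time, as in \cite{FR}. Let $\rho$ be a state visited with positive probability. Given that $a$ is drawn at $\rho$, let $e_a$ be the occupation measure up to the next return to $\rho$, and let $p_a$ be the probability that there is no return. Write $f_a=\tilde f(a|\rho)$. As $\Gamma'(\rho)$ is finite, $\bar p=\sum_af_ap_a$ is positive. The occupation measure starting from $\rho$ is
$$\frac1{\bar p}\sum_af_ae_a\ \geq\ \sum_{a:\ p_a>0}\frac{f_ap_a}{\bar p}\,\frac{e_a}{p_a},$$
and $e_a/p_a$ is the occupation measure when $a$ is always used at $\rho$. So we draw $a$ once, with probability $f_ap_a/\bar p$, and keep it at $\rho$ forever. This does not increase the mean occupation measure. At a state which is never visited, we fix $\dagger$.

We do this successively for all the states of $\cR$. Any finite time interval involves finitely many states, so the resulting random pure rule has a mean occupation measure at most $\Gamma$. We replace $\dagger$ by $f_0$ on $\cR_0$ and by a fixed control elsewhere. Proposition \ref{dom} applies again. Finally, Fatou's lemma gives a realization $f$ with $\liminf_nJ_n(\rho_0,f)\leq V(\rho_0)+12\eps$.\hspace{\stretch{1}}$\square$

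\section{Examples and Applications}

\subsection{Repeated Interactions and Partially Observed Markov Chains}

Let a probe in the state $\beta(u)$ interact with $\mathcal{H}_0$ through a unitary operator $U(u)$. Let $(Q_i)$ be the eigenprojectors of the measured observable, and let $\mathbf{E}_0$ be the partial trace over the probe. Then
$$\cL^u_i(\rho)=\mathbf{E}_0\big[(I\otimes Q_i)\,U(u)\,(\rho\otimes\beta(u))\,U(u)^\star\,(I\otimes Q_i)\big].$$
Theorem \ref{main} therefore applies to the two-level atom and to the laser-driven atom of \cite{P}, when the coefficients do not depend on time and the control takes finitely many values. The interaction time is arbitrary but fixed. The observable may be diagonal, as in the Poisson regime, or non-diagonal, as in the diffusive regime. Inefficient detectors are also covered.

Now consider a controlled chain on $\{1,\ldots,d\}$ which, under the control $u$, moves from $k$ to $k'$ and emits the signal $i$ with probability $p(k',i|k,u)$. Put
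$$\cL^u_i(\rho)=\sum_{k,k'}p(k',i|k,u)\,\rho_{kk}\,|k'\rangle\langle k'|.$$
Then $\rho_n$ is the conditional law of the hidden state, and we obtain the following.

\begin{thm}
Consider a partially observed Markov decision process with finitely many states, actions and signals. For every initial law and every $\eps>0$, there is a randomized strategy, depending only on the current conditional law, which is $\eps$-optimal for the expected average cost over all sufficiently long horizons and for the normalized discounted cost at all sufficiently small discount rates.
\end{thm}

\subsection{A Three-Level Atom}

The feedback of Section 3 has no regularity. This cannot be avoided in general, even when the cost is linear.

Let $(e_0,e_1,e_2)$ be an orthonormal basis of $\mathbb{C}^3$. Let $R$ be the rotation by an angle $\vartheta$ in the plane $(e_0,e_1)$, with $\vartheta/\pi$ irrational, and put $x_j=|R^je_0\rangle\langle R^je_0|$ for $j\in\mathbb{Z}$. There are two noisy pulses $\pm$ and a test $0$:
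$$\begin{array}{ll}
\cL^\pm_0(\rho)=\frac23\,R^{\pm1}\rho\,R^{\mp1},\qquad&\cL^\pm_1(\rho)=\frac13\,R^{\mp1}\rho\,R^{\pm1},\\[2mm]
\cL^0_0(\rho)=\rho_{00}\,x_1,&\cL^0_1(\rho)=(\Tr[\rho]-\rho_{00})\,|e_2\rangle\langle e_2|.
\end{array}$$
The test succeeds when its outcome is $0$. A failure leaves the atom in $e_2$ forever. We take $c(\rho,\pm)=1$ and $c(\rho,0)=1-\rho_{00}$, so that $1-J_n$ is the expected frequency of successful tests.

\begin{pr}
In this model $V(x_1)\leq3/4$, whereas $J_n(x_1,f)\to1$ for every continuous homogeneous Markovian strategy $f$, randomized or not. Moreover, if $x$ is in the closure of $\{x_j\}$ but is not one of the $x_j$, then every strategy satisfies $\liminf_nJ_n(x,\pi)>V(x)$.
\end{pr}

\begin{pf}
Push the index $j$ towards $0$, and test at $x_0$. A cycle from $x_1$ consists of three pulses on average and one successful test. The average cost is $3/4$.

Under a homogeneous Markovian strategy $f$, each success brings the atom back to $x_1$. The expected number of successes is therefore finite, unless a success is certain from $x_1$. In that case no test may be made at a visited state $x_j$ with $j\neq0$. This forces $f(0|x_0)>0$ and, by induction on $j$, $f(0|x_j)=0$ for all $j\geq1$. Since $x_0$ is a limit of such states, $f$ is not continuous.

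Each $x_j$ can be steered to any other with probability one. So $V$ is a constant $V_*\leq3/4$ on the closure of $\{x_j\}$, while $V(|e_2\rangle\langle e_2|)=1$. From $x$, the pulses never lead to $x_0$. A strategy which never tests has cost $1$. Any other strategy has a positive probability of failure, so $\lim_k\E^\pi_xV(\rho_k)>V_*$. Finally, (\ref{slack}) with $\eta$ arbitrarily small gives $\liminf_nJ_n(x,\pi)\geq\lim_k\E^\pi_xV(\rho_k)$.
\end{pf}

In particular $\eps=0$ is impossible in Theorem \ref{main}. The average-cost Bellman equations of this model have no bounded solution, since one would provide an optimal strategy.\\

\textbf{Remark}: We have not shown that a pure strategy can be used in part 1 of Theorem \ref{main}, or that one feedback can serve all initial states. Infinite control sets and the continuous-time equations of \cite{P} are not covered, because the field $\K$ of Section 2 need not then be finitely generated.

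\end{document}
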